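\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Stability regions of the DPPA]{On the stability region of the distributed proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we determine all possible stability regions of the distributed proximal point algorithm (DPPA) with convex costs. On any network, the stepsizes for which the iterates are bounded form a countable union of compact sets. We prove that every such set occurs, even for smooth costs on $\R^2$ such that each cost and their sum have minimizers. For example, the DPPA can converge for all rational stepsizes and diverge for all irrational ones. We obtain the same classification when the stepsize and the network vary together. If the total cost is bounded below, the iterates grow like $o(\sqrt t)$, and our examples show that this bound is sharp at all unstable stepsizes simultaneously. The results also hold for distributed gradient descent in its classical stepsize range, where they disprove a known convergence statement.
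\end{abstract}

\maketitle

\section{Introduction}

We study a network of $n\ge2$ agents who cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ has access to the cost $f_i$ alone. Two basic methods for this problem are distributed gradient descent (DGD) \cite{NO,YLY} and the distributed proximal point algorithm (DPPA). The latter was analyzed in \cite{MFGP,LFX} for compact domains and decreasing stepsizes. On the whole space and with a constant stepsize $\eta>0$, it reads
\begin{equation}\label{dppa}
x_i(t+1)=\operatorname*{argmin}_{x\in\R^d}\Big(f_i(x)+\frac1{2\eta}\Big\|x-\sum_{j=1}^n w_{ij}x_j(t)\Big\|^2\Big).
\end{equation}
The following assumptions are in force throughout the paper.

\begin{ass}\label{ass-W}
The mixing matrix $W=\{w_{ij}\}$ is nonnegative and doubly stochastic, with positive diagonal. For $i\ne j$, we have $w_{ij}>0$ exactly when $\{i,j\}$ is an edge of a connected undirected graph. The matrix $W$ need not be symmetric.
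\end{ass}

\begin{ass}\label{ass-f}
Each cost $f_i:\R^d\to\R$ is convex and differentiable.
\end{ass}

We write $\x\in\R^{n\times d}$ for the matrix with rows $x_1,\dots,x_n$, and we use the Frobenius inner product and norm. The algorithm is called \emph{stable} if the sequence $\{\x(t)\}_{t\ge0}$ is bounded. Set
\[
F(\x)=\sum_{i=1}^n f_i(x_i),\qquad M=\frac{I-W}{\eta},\qquad F_\eta(\x)=F(\x)+\frac12\langle M\x,\x\rangle .
\]

The centralized proximal point method is stable if and only if $f$ has a minimizer, whatever the stepsize \cite{R76}. For the DPPA with symmetric $W$, Choi \cite[Theorem 1.1]{C} proved stability whenever $F_\eta$ has a minimizer. This criterion puts no upper bound on the stepsize, but its hypothesis depends on $\eta$. We therefore ask: \emph{for fixed convex costs, which sets can be the set of stable stepsizes?}

One might expect the whole half-line, or at least an interval. We show that the only restriction is a topological one, even for very regular costs. For $L>0$, we call the costs \emph{$L$-regular} if each $f_i$ is convex, of class $C^\infty$ and $L$-smooth (that is, $\nabla f_i$ is $L$-Lipschitz), and each of the functions $f_1,\dots,f_n$ and $f$ has a minimizer. A set is \emph{$\sigma$-compact} if it is a countable union of compact sets.

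\begin{thm}\label{thm-1}
Fix a mixing matrix $W$.
\begin{enumerate}
\item For any costs, the set of stepsizes for which the DPPA is stable is $\sigma$-compact.
\item Conversely, let $S\subset(0,\infty)$ be $\sigma$-compact, let $d\ge2$ and $L>0$, and let $\psi(t)>0$ satisfy $\psi(t)=o(\sqrt t)$. Then there are $L$-regular costs on $\R^d$ such that, from every initial point, $\x(t)$ converges if $\eta\in S$, while
\begin{equation}\label{escape}
\lim_{t\to\infty}\|\x(t)\|=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\|\x(t)\|}{\psi(t)}=\infty
\end{equation}
for every $\eta\notin S$.
\end{enumerate}
\end{thm}

Thus the stable stepsizes can be the positive rationals, a Cantor set, the half-line $[1,\infty)$ or the empty set. By Baire's theorem, they cannot be the positive irrationals.

Next we let the network vary. By Lemma \ref{lem-fix} below, stability does not depend on the initial point, and it depends on $(\eta,W)$ only through $M$. Let $\mathcal M_n$ be the set of all matrices $(I-W)/\eta$ with $\eta>0$ and $W$ as in Assumption \ref{ass-W}, over all connected graphs on $n$ vertices. The \emph{stability region} of the costs is the set of $M\in\mathcal M_n$ for which the DPPA is stable.

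\begin{thm}\label{thm-2}
Every stability region is $\sigma$-compact. Conversely, let $\Sigma\subset\mathcal M_n$ be $\sigma$-compact, let $d\ge(n-1)^2+1$, and let $L$ and $\psi$ be as in Theorem \ref{thm-1}. Then there are $L$-regular costs on $\R^d$ such that, from every initial point, $\x(t)$ converges if $M\in\Sigma$ and satisfies \eqref{escape} if $M\notin\Sigma$.
\end{thm}

For instance, there are costs for which the DPPA is stable exactly when the graph is Hamiltonian, regardless of the weights and the stepsize. We may also take $\Sigma$ to be the set of symmetric matrices in $\mathcal M_n$. Since $F_\eta$ depends only on the symmetric part of $M$, it then has a minimizer for all $(\eta,W)$, and yet the DPPA diverges for every nonsymmetric $W$. Hence the symmetry of $W$, which is implicit in the proof of the criterion in \cite{C}, cannot be dropped.

The next result shows that the main features of these examples cannot be improved.

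\begin{thm}\label{thm-3}
The following statements hold.
\begin{enumerate}
\item If $f$ is bounded below, then $\|\x(t)\|=o(\sqrt t)$ for all $(\eta,W)$.
\item If the set of minimizers of $f$ is nonempty and bounded, then the DPPA is stable for all $(\eta,W)$.
\item Suppose that $d=1$ or that all the costs are real analytic. Then, for each $(\eta,W)$, the DPPA is stable if and only if $f$ has a minimizer.
\item If $d<n$, then the one-point set $\{I-\frac1n\one\one^T\}$ is not a stability region.
\end{enumerate}
\end{thm}

So the rate $o(\sqrt t)$ and the dimension $d=2$ in Theorem \ref{thm-1} are optimal, and $C^\infty$ cannot be replaced by real analytic. The least dimension in which all $\sigma$-compact subsets of $\mathcal M_n$ are stability regions lies between $n$ and $(n-1)^2+1$. We do not determine it for $n\ge3$. Table \ref{tab} summarizes the results for a fixed network.

\begin{table}[ht]
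\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Setting & Set of stable stepsizes & Reference\\
\hline
Centralized method & $\emptyset$ or $(0,\infty)$ & \cite{R76}\\
\hline
DPPA, $W$ symmetric & contains $\{\eta:\operatorname{argmin}F_\eta\neq\emptyset\}$ & \cite{C}\\
\hline
DPPA, $d=1$ or analytic costs & $\emptyset$ or $(0,\infty)$ & Theorem \ref{thm-3}\\
\hline
DPPA, $d\ge2$, $L$-regular costs & any $\sigma$-compact set, and no other & Theorem \ref{thm-1}\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Stable stepsizes of proximal point methods with convex costs.}\label{tab}
\end{table}

When $f$ is strongly convex and the costs are smooth, the DPPA is always stable, and the average $\bar x(t)=\frac1n\sum_i x_i(t)$ approaches an $O(\eta)$-neighborhood of the minimizer $x_*$ \cite[Theorem 1.2]{C}. For bounds and expansions of the corresponding error of the DGD, see \cite{YLY,LM,VMD}. A variant of our construction shows that, even in this case, the error can depend on the stepsize in an arbitrary smooth way on any compact range.

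\begin{thm}\label{thm-4}
Fix $W$, $L>0$ and $\beta\in C_c^\infty((0,\infty))$. There are $L$-regular costs on $\R^2$, with $f$ strongly convex, such that
\[
\lim_{t\to\infty}\big(\bar x(t)-x_*\big)=(0,\beta(\eta))
\]
for every $\eta>0$ and every initial point.
\end{thm}

We now turn to the DGD, given by $\x(t+1)=W\x(t)-\eta\nabla F(\x(t))$. Its classical setting is
\begin{equation}\label{dgd-range}
\text{each $f_i$ is $L$-smooth},\qquad W=W^T,\qquad \eta<\frac{1+\lambda_n(W)}{L},
\end{equation}
where $\lambda_n(W)$ is the least eigenvalue of $W$. Our proofs use the algorithm only through the two results of Section \ref{sec-2}, which we prove for both methods. \emph{Hence all the conclusions about the iterates in Theorems \ref{thm-1}--\ref{thm-4} also hold for the DGD, at every pair $(\eta,W)$ satisfying \eqref{dgd-range}.}

This corrects a statement in the literature. Theorem 1 of \cite{YLY} asserts that the DGD iterates converge under \eqref{dgd-range} when the convex costs are bounded below and \eqref{goal} has a solution, and \cite{C} quotes it as a stability result. Theorem \ref{thm-1} with $S=\emptyset$ gives a counterexample on every network and for all these stepsizes. The gap is that $F_\eta$ may have no minimizer although every $f_i$ and $f$ has one. The bounds in \cite{YLY} on the gradients and on the consensus error are not affected.

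It is classical that a nonexpansive iteration can diverge because an infimum is not attained. The closest earlier example that we know is attributed to Iusem by De Pierro \cite{DP}; see also \cite[Remark 5.8]{WB}. It consists of three convex sets which have least squares solutions, while the existence of a fixed point for the composition of the three projections depends on their order. Divergence of the DGD with nonconvex local costs is studied in \cite{HZZS,CK}, and Bolte and Pauwels \cite{BP} construct smooth convex counterexamples for several centralized methods. We are not aware of an earlier classification of stability regions for the DPPA or the DGD.

Section \ref{sec-2} contains a fixed point criterion and a sequential inequality. Theorem \ref{thm-3} is proved in Section \ref{sec-3}. In Section \ref{sec-4} we construct the costs for Theorems \ref{thm-1} and \ref{thm-2}, and in Section \ref{sec-5} we prove Theorem \ref{thm-4}.

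\section{Sequential estimates}\label{sec-2}

Let $\Pi=I-\frac1n\one\one^T$, and let $\rho_W$ be the spectral norm of $W-\frac1n\one\one^T$. Assumption \ref{ass-W} implies $\rho_W<1$ (see \cite[Lemma 1]{PN}). Consequently,
\begin{equation}\label{M-prop}
M\one=0,\qquad \one^TM=0,\qquad \langle M\x,\x\rangle\ge\frac{1-\rho_W}{\eta}\|\Pi\x\|^2 .
\end{equation}
The optimality condition for \eqref{dppa} is
\begin{equation}\label{implicit}
\x(t+1)+\eta\nabla F(\x(t+1))=W\x(t).
\end{equation}
Thus the fixed points of the DPPA, like those of the DGD, are the solutions of
\begin{equation}\label{fix}
\nabla F(\x)+M\x=0 .
\end{equation}
By \eqref{M-prop}, every solution satisfies $\sum_i\nabla f_i(x_i)=0$.

\begin{lem}\label{lem-fix}
Consider the DPPA, or the DGD under \eqref{dgd-range}, with any initial point. If \eqref{fix} has a solution, then $\x(t)$ converges to a solution. Otherwise $\|\x(t)\|\to\infty$.
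\end{lem}

\begin{proof}
A map on a Euclidean space is called averaged if it equals $(1-a)I+aT$ with $a\in(0,1)$ and $T$ nonexpansive. Compositions of averaged maps are averaged. Every orbit of an averaged map converges to a fixed point if there is one, and tends to infinity in norm otherwise; see \cite[Corollaries 1.3 and 1.4]{BR} and \cite[Fact 3.6]{BWW}.

The proximal map of $\eta F$ is averaged. So is $W$, because $W=(1-a)I+aW'$ with $1-a=\min_i w_{ii}$ and $W'$ doubly stochastic. This settles the DPPA. Under \eqref{dgd-range}, the DGD iterates the map $I-\eta\nabla F_\eta$. Here $F_\eta$ is convex and $\ell$-smooth with $\eta\ell=\eta L+1-\lambda_n(W)<2$, so this map is averaged by the cocoercivity of $\nabla F_\eta$.
\end{proof}

We also need to compare the iterates with points that are not fixed. For $\z\in\R^{n\times d}$, define
\[
D_\z(\x)=F(\x)-F(\z)+\langle M\z,\x-\z\rangle .
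\]
The following is a network version of the standard proximal point inequality (cf.\ \cite{G}). It will give both the upper and the lower bound on the rate of divergence.

\begin{prop}\label{prop-seq}
For all $\z\in\R^{n\times d}$ and $t\ge1$, the DPPA satisfies
\begin{equation}\label{seq}
\|\x(t)-\z\|^2+2\eta t\min_{0\le s\le t}D_\z(\x(s))\le\|\x(0)-\z\|^2+C
\end{equation}
with $C=0$. If \eqref{dgd-range} holds and $F_\eta$ is bounded below, then the DGD satisfies \eqref{seq} with a constant $C$ independent of $\z$ and $t$.
\end{prop}

\begin{proof}
Since $D_\z$ is convex and $D_\z(\z)=0$, we have
\begin{equation}\label{conv}
\langle\nabla D_\z(\x),\x-\z\rangle\ge D_\z(\x).
\end{equation}
For the DPPA, subtracting $W\z=\z-\eta M\z$ from \eqref{implicit} gives
\[
W(\x(s)-\z)=\x(s+1)-\z+\eta\nabla D_\z(\x(s+1)).
\]
We take squared norms and use \eqref{conv} and the nonexpansiveness of $W$ to find
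\[
\|\x(s)-\z\|^2\ge\|\x(s+1)-\z\|^2+2\eta D_\z(\x(s+1)).
\]
Summing over $0\le s<t$ proves \eqref{seq}.

For the DGD we have $\nabla F_\eta(\x)=\nabla D_\z(\x)+M(\x-\z)$. Hence \eqref{M-prop} and \eqref{conv} give
\[
\|\x(s+1)-\z\|^2\le\|\x(s)-\z\|^2-2\eta D_\z(\x(s))+\eta^2\|\nabla F_\eta(\x(s))\|^2 .
\]
With $\ell$ as in the previous proof, each step decreases $F_\eta$ by at least $\eta(1-\eta\ell/2)\|\nabla F_\eta(\x(s))\|^2$. Thus $C=\eta^2\sum_{s\ge0}\|\nabla F_\eta(\x(s))\|^2$ is finite, and summation again gives \eqref{seq}.
\end{proof}

\section{Boundedness of the sequence}\label{sec-3}

For $\y\in\R^{n\times d}$, consider the shifted total cost
\[
f^{\y}(c)=F(\y+\one c)=\sum_{i=1}^n f_i(y_i+c),\qquad c\in\R^d .
\]
The following criterion for stability does not require $W$ to be symmetric.

\begin{prop}\label{prop-shift}
Suppose that $f$ is bounded below, and let $M\in\mathcal M_n$. Then there is $\y\in\R^{n\times d}$ such that $\inf f^{\y}$ is finite,
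\begin{equation}\label{support}
F(\x)\ge\inf f^{\y}-\langle M\y,\x-\y\rangle\qquad\text{for all }\x\in\R^{n\times d},
\end{equation}
and \eqref{fix} has a solution if and only if $f^{\y}$ has a minimizer.
\end{prop}

\begin{proof}
On the subspace $\mathcal H=\{\y:\one^T\y=0\}$ define $p(\y)=\inf f^{\y}$. Convexity of $F$ gives $p(\y)\ge2\inf f-F(-\y)$, so $p$ is a finite convex function on $\mathcal H$. The map $\y\mapsto\operatorname{prox}_{\eta p}(W\y)$ is a contraction of $\mathcal H$, as $\rho_W<1$. Its fixed point is the unique $\y\in\mathcal H$ with
\begin{equation}\label{reduced}
-M\y\in\partial p(\y).
\end{equation}
Since $F(\x)\ge p(\Pi\x)$ and $\langle M\y,\Pi\x\rangle=\langle M\y,\x\rangle$, this proves \eqref{support}.

If $c$ minimizes $f^{\y}$, then equality holds in \eqref{support} at $\x=\y+\one c$. Therefore $\nabla F(\x)=-M\y=-M\x$.

Conversely, let $\x$ solve \eqref{fix}. For all $\y'\in\mathcal H$ and $c\in\R^d$, convexity and \eqref{M-prop} give
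\[
F(\y'+\one c)\ge F(\x)-\langle M\Pi\x,\y'-\Pi\x\rangle .
\]
It follows that $p(\Pi\x)=F(\x)$ and that $\Pi\x$ satisfies \eqref{reduced}. Hence $\Pi\x=\y$, and the infimum of $f^{\y}$ is attained.
\end{proof}

We recall some facts on recession directions from \cite[Sections 8, 9 and 27]{R70}. The limit $f_i^\infty(e)=\lim_{s\to\infty}f_i(x+se)/s\in(-\infty,\infty]$ does not depend on $x$. Therefore all the functions $f^{\y}$ have the same recession cone
\[
N=\Big\{e\in\R^d:\sum_{i=1}^n f_i^\infty(e)\le0\Big\}.
\]
This convex cone consists of the directions in which $f^{\y}$ is nonincreasing along one, or equivalently every, line. If $N$ is a linear subspace, then every $f^{\y}$ has a minimizer \cite[Theorem 27.1(b)]{R70}.

\begin{lem}\label{lem-ray}
Suppose that $\sum_i\nabla f_i(x_i)=0$ and $e\in N$. Then $\nabla f_i(x_i+se)=\nabla f_i(x_i)$ for all $i$ and all $s\ge0$.
\end{lem}

\begin{proof}
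The numbers $f_i(x_i+se)-f_i(x_i)-s\langle\nabla f_i(x_i),e\rangle$ are nonnegative, and their sum is $f^{\x}(se)-f^{\x}(0)\le0$. So they all vanish. This means that $x_i+se$ minimizes $f_i-\langle\nabla f_i(x_i),\cdot\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}]
(1) Take $\y$ from Proposition \ref{prop-shift}. For symmetric $M$, \eqref{support} implies $F_\eta\ge\inf f^{\y}$, so Proposition \ref{prop-seq} applies to the DGD as well. Given $\delta>0$, choose $c$ with $f^{\y}(c)\le\inf f^{\y}+\delta$ and set $\z=\y+\one c$. By \eqref{support} we have $D_\z\ge-\delta$ everywhere. Then \eqref{seq} gives
\[
\|\x(t)-\z\|^2\le\|\x(0)-\z\|^2+C+2\eta\delta t .
\]
Hence $\limsup_{t\to\infty}\|\x(t)\|^2/t\le2\eta\delta$ for every $\delta>0$.

(2) Here $N=\{0\}$, so every $f^{\y}$ has a minimizer. We conclude by Proposition \ref{prop-shift} and Lemma \ref{lem-fix}.

(3) We claim that if $\sum_i\nabla f_i(x_i)=0$ for some $\x$, then every $f^{\y}$ has a minimizer. This is clear if $N=\{0\}$. If $d=1$ and $0\neq e\in N$, then $y_i+se\in x_i+[0,\infty)e$ for all $i$ when $s$ is large. By Lemma \ref{lem-ray}, $se$ is then a critical point of $f^{\y}$. If the costs are analytic and $e\in N$, then $s\mapsto f^{\x}(se)$ is nonincreasing and minimal at $s=0$. It is thus constant for $s\ge0$, and by analyticity for all $s$. Hence $-e\in N$, so $N$ is a subspace. This proves the claim.

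If the algorithm is stable, we apply the claim to a solution of \eqref{fix} and find that $f=f^{0}$ has a minimizer. If $f$ has a minimizer $x_*$, we apply the claim to $\x=\one x_*$, and Proposition \ref{prop-shift} gives stability.

(4) Suppose that $\x$ solves \eqref{fix} with $M=\Pi$. We find another stable matrix. If $N=\{0\}$, then (2) applies. Otherwise choose a unit row vector $e\in N$ and write $\x=\x'+\xi e$ with $\xi=\x e^T\in\R^n$. The matrix $\x'$ has rank at most $d-1\le n-2$, so there is $\zeta\in\R^n\setminus\{0\}$ with $\zeta^T\one=0$ and $\zeta^T\x'=0$. For small $\epsilon>0$, the matrix $M'=\Pi+\epsilon\zeta\zeta^T$ belongs to $\mathcal M_n$. Its range is $\one^\perp$ and its kernel is $\R\one$. We can therefore solve $M'\xi'=\Pi\xi$ with $\xi_i'\ge\xi_i$ for all $i$. Put $\x''=\x'+\xi'e$. Then $M'\x''=\Pi\x$, and $\nabla F(\x'')=\nabla F(\x)$ by Lemma \ref{lem-ray}. Thus $\x''$ solves \eqref{fix} for $M'\ne\Pi$.
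\end{proof}

\section{Divergence result}\label{sec-4}

We split the variable as $x=(u,v)\in\R^k\times\R$. In the variable $u$ the costs are essentially quadratic, and the equilibrium position of the first agent encodes the stepsize and the network. A small term in $f_1$ then pushes $v$ to infinity, unless this position belongs to a prescribed set. The term is built from the following functions.

\begin{lem}\label{lem-bump}
Let $E\subset\R^k$ be nonempty and $\sigma$-compact. There are functions $b_j\in C_c^\infty(\R^k)$, $j\ge1$, with $0\le b_j\le1$ such that
\begin{enumerate}
\item if $u\in E$, then $b_j(u)=0$ for all but finitely many $j$;
\item if $u\notin E$, then $b_j(u)=1$ for infinitely many $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $E$ as an increasing union of nonempty compact sets $K_m$. The continuous function $\tau_m(u)=\|u\|+1/\operatorname{dist}(u,K_m)$ on $\R^k\setminus K_m$ has compact sublevel sets. For each integer $l\ge0$, choose a smooth $b_{m,l}:\R^k\to[0,1]$ which equals $1$ on $\{l\le\tau_m\le l+1\}$ and has compact support in $\{l-1<\tau_m<l+2\}$.

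If $u\in K_m$, then $b_{m,l}(u)=0$ for all $l$. If $u\notin K_m$, then $b_{m,l}(u)=1$ for at least one $l$, and $b_{m,l}(u)\ne0$ for at most three values of $l$. A point of $E$ lies outside only finitely many $K_m$, while any other point lies outside all of them. So any enumeration of the family $\{b_{m,l}\}$ has the required properties.
\end{proof}

Let $q_1,\dots,q_n$ be quadratic polynomials on $\R^k$ with $I\preceq\nabla^2q_i\preceq2I$, and set $Q(\bu)=\sum_i q_i(u_i)$ for $\bu\in\R^{n\times k}$. By \eqref{M-prop}, the linear system
\begin{equation}\label{lin}
\nabla Q(\bu)+M\bu=0
\end{equation}
has a unique solution $\bu(M)$. We denote its first row by $\Theta(M)\in\R^k$.

\begin{prop}\label{prop-main}
Let $E\subset\R^k$ be a $\sigma$-compact set containing the minimizers of $q_1$ and of $\sum_i q_i$, and let $0<\psi(t)=o(\sqrt t)$. Then there are $3$-regular costs on $\R^{k+1}$ such that, for all $(\eta,W)$ and all initial points, $\x(t)$ converges if $\Theta(M)\in E$ and satisfies \eqref{escape} if $\Theta(M)\notin E$.
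\end{prop}

\begin{proof}
Replacing $\psi(t)$ by $\max_{s\le t}\psi(s)$, we may assume that $\psi$ is nondecreasing.

\smallskip
\emph{Step 1. Definition of the costs.}
Fix $\phi\in C^\infty(\R)$ which vanishes on $(-\infty,0]$ and whose second derivative is positive on $(0,1)$, vanishes elsewhere and has integral $1$. Then $\phi$ is convex, and $0<\phi'(s)\le1$ and $0<\phi(s)\le s$ for $s>0$. With $b_j$ from Lemma \ref{lem-bump}, put
\[
r_{j,V}(u,v)=\phi\big(b_j(u)-v/V\big),\qquad V\ge1 .
\]
Choose $\Lambda_j\ge1$ which bounds the operator norms of the derivatives of orders $1,\dots,j+1$ of both $b_j$ and $r_{j,V}$, uniformly in $(u,v)$ and in $V\ge1$. This is possible because each derivative of $\phi$ of positive order is bounded. Set $\epsilon_0=1$ and $\epsilon_j=\epsilon_{j-1}/(32j\Lambda_j^2)$. Then, for $j\ge1$,
\begin{equation}\label{eps}
\sum_{l\ge1}\epsilon_l\Lambda_l\le1,\qquad \epsilon_j\le\frac1{32\Lambda_j^2},\qquad\sum_{l>j}\epsilon_l\le\frac{\epsilon_j}{j}.
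\end{equation}
Let $V_0=0$. Since $\psi(t)=o(\sqrt t)$, we can choose integers $t_j$ successively so that
\begin{equation}\label{Vj}
V_j:=\sqrt{\epsilon_jt_j/j}\ \ge\ \max\{V_{j-1}+1,\ j\psi(t_j)\}.
\end{equation}
We define $r=\sum_{j\ge1}\epsilon_jr_{j,V_j}$ and
\[
f_1(u,v)=q_1(u)+r(u,v),\qquad f_i(u,v)=q_i(u)\quad(2\le i\le n).
\]

\smallskip
\emph{Step 2. Regularity.}
We have $0\le r_{j,V_j}\le1+|v|$. By \eqref{eps}, the series for $r$ and for each of its derivatives converges locally uniformly. Thus $r$ is nonnegative and $C^\infty$, with $\|\nabla^2r\|\le1$. Writing $g_j(u,v)=b_j(u)-v/V_j$, we compute
\[
\nabla^2r_{j,V_j}=\phi''(g_j)\,\nabla g_j\otimes\nabla g_j+\phi'(g_j)\begin{pmatrix}\nabla^2b_j&0\\0&0\end{pmatrix}\succeq-\Lambda_j\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\]
Together with \eqref{eps} and $I\preceq\nabla^2q_1\preceq2I$, this gives $0\preceq\nabla^2f_1\preceq3I$.

By Lemma \ref{lem-bump} and the fact that $V_j\to\infty$,
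\begin{equation}\label{zero}
r(u,v)=0\ \text{ for some }v\quad\Longleftrightarrow\quad u\in E .
\end{equation}
Since $E$ contains the minimizers of $q_1$ and $\sum_iq_i$, both $f_1$ and $f$ have minimizers. The other costs clearly have minimizers too, so the costs are $3$-regular.

\smallskip
\emph{Step 3. The stability region.}
Note that $\nabla r=0$ wherever $r=0$, because $r\ge0$. Write $\theta=\Theta(M)$. If $\theta\in E$, choose $v$ with $r(\theta,v)=0$. Then $(\bu(M),v\one)$ solves \eqref{fix}.

Conversely, let $\x=(\bu,\mathbf v)$ solve \eqref{fix}. Summing the entries of the last column of \eqref{fix} gives
\[
0=\partial_vr(u_1,v_1)=-\sum_{j\ge1}\frac{\epsilon_j}{V_j}\,\phi'\big(g_j(u_1,v_1)\big).
\]
Hence $g_j(u_1,v_1)\le0$ for all $j$, so $r$ and $\nabla r$ vanish at $(u_1,v_1)$. The other columns of \eqref{fix} now reduce to \eqref{lin}. Thus $u_1=\theta$, and $\theta\in E$ by \eqref{zero}. In view of Lemma \ref{lem-fix}, only the second assertion in \eqref{escape} remains to be proved.

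\smallskip
\emph{Step 4. The rate of divergence.}
Suppose that $\theta\notin E$. Let $j$ be one of the infinitely many indices with $b_j(\theta)=1$, and set $\z_j=(\bu(M),V_j\one)$. In the series for $r(\theta,V_j)$, the terms with index at most $j$ vanish. So $r(\theta,V_j)\le\epsilon_j/j$ by \eqref{eps}. Since $M\z_j=(-\nabla Q(\bu(M)),0)$, the strong convexity of $Q$ gives
\begin{equation}\label{D-low}
D_{\z_j}(\x)\ge\frac12\|u_1-\theta\|^2+r(u_1,v_1)-\frac{\epsilon_j}{j}\qquad\text{for all }\x=(\bu,\mathbf v).
\end{equation}
Assume that $v_1\le V_j/2$. If $\|u_1-\theta\|\ge1/(4\Lambda_j)$, then the first term on the right of \eqref{D-low} is at least $\epsilon_j$. Otherwise $b_j(u_1)\ge3/4$, and the second term is at least $\epsilon_j\phi(1/4)$. As $\phi(1/4)\le1$, we obtain
\begin{equation}\label{barrier}
D_{\z_j}(\x)\ge\epsilon_j\Big(\phi(1/4)-\frac1j\Big)\qquad\text{whenever }v_1\le V_j/2 .
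\end{equation}
On the other hand, $F_\eta$ is bounded below because every $f_i$ is. Proposition \ref{prop-seq} and \eqref{Vj} therefore yield
\[
\min_{0\le s\le t_j}D_{\z_j}(\x(s))\le\frac{\|\x(0)-\z_j\|^2+C}{2\eta t_j}\le C'\frac{V_j^2}{t_j}=C'\frac{\epsilon_j}{j},
\]
where $C'$ does not depend on $j$. If $j>(C'+1)/\phi(1/4)$, comparison with \eqref{barrier} gives a time $s_j\le t_j$ at which $v_1(s_j)>V_j/2$. By \eqref{Vj},
\[
\|\x(s_j)\|>\frac{V_j}{2}\ge\frac j2\,\psi(t_j)\ge\frac j2\,\psi(s_j).
\]
Hence the sequence $\|\x(t)\|/\psi(t)$ is unbounded, which completes the proof.
\end{proof}

It remains to choose the quadratics so that $\Theta(M)$ determines the stepsize, or the whole matrix $M$. Let $\be_1,\dots,\be_n$ be the standard basis of $\R^n$. The proof of the next lemma is a matrix form of the renewal identity for the return times of a Markov chain.

\begin{lem}\label{lem-res}
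The matrix $R=(I+M)^{-1}$ is doubly stochastic with positive entries. For fixed $W$, the function $\theta_W(\eta)=R_{11}$ is smooth, has positive derivative, and satisfies $1/n<\theta_W(\eta)<1$.
\end{lem}

\begin{proof}
With $\gamma=1/(1+\eta)$ we have $R=(1-\gamma)\sum_{m\ge0}\gamma^mW^m$. Since the graph is connected, this proves the first assertion.

Let $W_0$ be $W$ with its first row and column removed, and let $a=(w_{i1})_{i\ge2}$. Since $(I-\gamma W)R\be_1=(1-\gamma)\be_1$, the vector $h=(R_{i1})_{i\ge2}$ satisfies $h=\gamma(R_{11}a+W_0h)$. Solving for $h$ and using $R_{11}+\one^Th=1$, we get
\[
\frac1{R_{11}}=1+\sum_{m\ge0}c_m\gamma^{m+1},\qquad c_m=\one^TW_0^ma\ge0 .
\]
Here $c_0=1-w_{11}>0$. Also $a=(I-W_0)\one$, so the partial sums of $\sum_m c_m$ telescope and are at most $n-1$. Hence $1<1/R_{11}<n$, and $1/R_{11}$ has positive derivative in $\gamma$. Since $d\gamma/d\eta<0$, the lemma follows.
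\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-1} and \ref{thm-2}]
We begin with $\sigma$-compactness. For $m\ge1$, consider the pairs $(\eta,W)$ such that $1/m\le\eta\le m$, all nonzero entries of $W$ are at least $1/m$, and \eqref{fix} has a solution with $\|\x\|\le m$. These pairs form a compact set, because $\nabla F$ is continuous. By Lemma \ref{lem-fix}, the union of these sets is the set of stable pairs. Its section at a fixed $W$ and its image in $\mathcal M_n$ are therefore $\sigma$-compact.

For the converse statements we make two reductions. Multiplying all the costs by $\kappa>0$ has the same effect on the iterates as multiplying $\eta$ by $\kappa$. After rescaling $S$ or $\Sigma$, we may thus assume that $L=3$. It also suffices to treat the least dimension in each theorem. Indeed, additional columns of $\x(t)$, on which the costs do not depend, are multiplied by $W$ at each step and converge.

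For Theorem \ref{thm-1}, take $k=1$ and
\[
q_1(u)=\tfrac12(u-1)^2,\qquad q_i(u)=\tfrac12u^2\quad(2\le i\le n).
\]
Then $\bu(M)=R\be_1$ and $\Theta(M)=\theta_W(\eta)$. The minimizers of $q_1$ and $\sum_iq_i$ are $1$ and $1/n$. The set $E=\theta_W(S)\cup\{1/n,1\}$ is $\sigma$-compact, and by Lemma \ref{lem-res} we have $\theta_W(\eta)\in E$ exactly when $\eta\in S$. Proposition \ref{prop-main} gives the required costs.

For Theorem \ref{thm-2}, take $k=(n-1)^2$ and denote the coordinates of $u$ by $u^{\mu\nu}$, $1\le\mu,\nu\le n-1$. Using the Kronecker symbol, we set
\[
q_i(u)=\sum_{\mu,\nu=1}^{n-1}\Big(\frac{1+\delta_{i\mu}}{2}(u^{\mu\nu})^2-\delta_{i\nu}u^{\mu\nu}\Big).
\]
By \eqref{lin}, the column $h$ of $\bu(M)$ with index $(\mu,\nu)$ solves $(I+M)h+h_\mu\be_\mu=\be_\nu$. Hence $h=R\be_\nu-h_\mu R\be_\mu$ and $h_\mu=R_{\mu\nu}/(1+R_{\mu\mu})$, so that
\begin{equation}\label{Theta}
\Theta^{\mu\nu}(M)=R_{1\nu}-\frac{R_{1\mu}R_{\mu\nu}}{1+R_{\mu\mu}},\qquad\text{and in particular}\qquad\Theta^{1\nu}(M)=\frac{R_{1\nu}}{1+R_{11}}.
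\end{equation}

The continuous map $\Theta$ is injective on $\mathcal M_n$. Indeed, $\Theta^{11}$ determines $R_{11}$, and then $\Theta^{1\nu}$ determines $R_{1\nu}$ for $\nu\le n-1$. As $R_{1\mu}>0$, \eqref{Theta} next determines all the ratios $R_{\mu\nu}/(1+R_{\mu\mu})$. The case $\nu=\mu$ gives $R_{\mu\mu}$, and we recover $R_{\mu\nu}$ for all $\mu,\nu\le n-1$. Since $R$ is doubly stochastic, this determines $R$ and hence $M$.

The minimizers of $q_1$ and $\sum_iq_i$ have $u^{11}=1/2$ and $u^{11}=1/(n+1)$, respectively. Neither lies in $\Theta(\mathcal M_n)$, because Lemma \ref{lem-res} and \eqref{Theta} give $1/(n+1)<\Theta^{11}(M)<1/2$. Let $E$ consist of $\Theta(\Sigma)$ and these two points. Then $E$ is $\sigma$-compact, and $\Theta(M)\in E$ exactly when $M\in\Sigma$. We conclude again by Proposition \ref{prop-main}.
\end{proof}

\section{Convergence result}\label{sec-5}

For strongly convex costs we use the same encoding of the stepsize. The additional term in $f_1$ now draws $v$ to a prescribed finite value.

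\begin{proof}[Proof of Theorem \ref{thm-4}]
After rescaling the argument of $\beta$, we may assume that $L=3$. By Lemma \ref{lem-res}, $\theta_W$ is a diffeomorphism onto an open subinterval of $(1/n,1)$. So there is $b\in C_c^\infty(\R)$, supported in $(1/n,1)$, with $b(\theta_W(\eta))=\beta(\eta)$ for all $\eta>0$. Let $B=1+\max|b|$. Choose $\omega\in C^\infty(\R)$ such that $0\le\omega''\le1$, $\omega=0$ on $[-B,B]$, and $\omega''(v)=1$ for $|v|\ge B+1$.

Put $\chi(s)=\sqrt{1+s^2}$ and $g(u,v)=\chi(v-b(u))$. The Hessian of $g$ is bounded, so we can fix $\epsilon>0$ with $\epsilon\|\nabla^2g\|\le1$ and $\epsilon|b''|\le1/2$ everywhere. Define
\[
f_1(u,v)=\tfrac12(u-1)^2+\epsilon g(u,v)+\omega(v),\qquad f_i(u,v)=\tfrac12u^2\quad(2\le i\le n).
\]
These costs are $C^\infty$ and $3$-smooth. Since $|\chi'|\le1$, we have for all $\xi\in\R^2$
\[
\langle\nabla^2f_1(u,v)\xi,\xi\rangle\ge\tfrac12\xi_1^2+\omega''(v)\xi_2^2+\epsilon\chi''(v-b(u))\big(\xi_2-b'(u)\xi_1\big)^2 .
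\]
For $|v|\ge B+1$, the right side is at least $\frac12\|\xi\|^2$. For $|v|\le B+1$, the factor $\chi''(v-b(u))$ has a positive lower bound and $b'$ is bounded, so the right side is again uniformly positive definite. Thus $f_1$ and $f$ are strongly convex, and the costs are $3$-regular.

On the curve $v=b(u)$, both $\nabla g$ and $\omega'$ vanish. It follows that $x_*=(1/n,0)$ and that $\x=(R\be_1,\beta(\eta)\one)$ solves \eqref{fix}. If $\x'$ is another solution, then
\[
\langle\nabla F(\x)-\nabla F(\x'),\x-\x'\rangle+\langle M(\x-\x'),\x-\x'\rangle=0 .
\]
Both terms are nonnegative, so both vanish. The first gives $x_1=x_1'$, since $f_1$ is strongly convex. The second shows, by \eqref{M-prop}, that all rows of $\x-\x'$ are equal. Hence $\x'=\x$, and Lemma \ref{lem-fix} gives $\x(t)\to\x$. Finally $\one^TR\be_1=1$, so $\bar x(t)\to(1/n,\beta(\eta))=x_*+(0,\beta(\eta))$.
\end{proof}

\end{document}
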